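# When Must a Privacy Budget Be Split? Smooth, Strongly Convex Learning on Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of privately fitting one model to each of $K$ overlapping groups. Group memberships are public, losses are smooth and strongly convex in $d$ parameters, and the objective is a weighted sum of the groups' excess empirical risks. Under $\rho$-zCDP with $\rho\le d/12$, we characterize the optimal error for every family of groups and every choice of weights. The characterization holds up to factors polynomial in the condition number and in $\log(nK)$, where $n$ is the population size, and its lower bound allows a small increase in the condition number. At each distance scale, the budget should be divided between clusters of groups whose models are separated at that scale, and shared within a cluster through correlated noise. Our algorithm queries the data only at the optimal models of an evolving synthetic dataset. For threshold groups on a uniform grid of $V\le d$ attributes, the large-sample price of overlap is $K^{\max\{0,1-2/V\}}$ up to such factors, whereas budget splitting pays $K$. For another family, splitting is nearly optimal even though all group means can be released with $O(\log K)$ overhead.

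## 1 Introduction

Differential privacy can degrade a model far more for some groups than for others. Alabi & Wiggins (2023) respond by tailoring the privacy budget to the groups, following the view of Abowd & Schmutte (2019) that privacy loss is a resource to be allocated. They split the budget when groups overlap and use parallel composition when groups are disjoint. Their allocation rule has no optimality guarantee, and they leave the analysis of the privacy–utility frontier to future work.

Their algorithms fit one shared model. We consider the alternative they mention, in which each group receives its own model (Dwork et al., 2018), so that groups compete only for privacy. *Given overlapping groups and a priority for each, how accurate can their private models be, and how should the budget be spent?*

There are two familiar answers. One can train every group separately on a share of the budget. For $K$ large groups, this multiplies the excess risk by $K$. If the models are just means, one can instead correlate the noise across groups (Li et al., 2010), often at only polylogarithmic cost. For general smooth, strongly convex losses, we show that the optimal error can be near either answer or polynomially far from both.

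What decides the matter is *how far apart the groups' models can be*. A person's gradients at two points at distance $t$ agree up to $O(t)$. The common part can be released once for both groups. The difference can hold fresh private information and needs its own budget. This suggests an allocation problem at every scale $t$, and we prove that the hardest scale determines the optimal error.

Achieving this error takes some care, because gradient descent may pass through models that are more spread out, and hence more expensive to query, than the optimal ones. Our iterates are always the exact optimal models of a synthetic dataset. Our lower bound applies around every dataset, so each query is nearly as cheap as a cost that some input forces on every algorithm.

The closest earlier results are near-optimal mechanisms for arbitrary linear queries (Nikolov et al., 2013; Edmonds et al., 2020) and the method of Ullman (2015) for many convex minimization queries. The former do not cover model fitting. The latter has a bound that grows with the record universe and does not reflect the overlap structure.

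**Our results are as follows.** They assume the setting of Section 2 and hold up to polylogarithmic factors and powers of the condition number.

- One quantity bounds the optimal error from above and, after a small increase in the condition number, from below, for every family of groups (Theorem 3.4).
- The lower bound holds in a neighborhood of each dataset (Theorem 5.2). For condition number at most 2, one algorithm attains each dataset's own value of that quantity (Theorem 4.4).
- We evaluate the optimal error for threshold groups, unions of blocks, and conjunctions of attributes (Section 6).

## 2 Background and Group-Specific Learning with DP

**Setup.** There are $n\ge2$ people and $K$ nonempty groups, each a subset of $[n]$. Let $p_k=(p_{ki})_i$ be the uniform distribution on group $k$. The priorities $\lambda_k>0$ sum to one. For $u=(u_1,\dots,u_K)$ with $u_k\in\mathbb R^d$, write $\|u\|_\lambda^2=\sum_k\lambda_k\|u_k\|^2$.

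We identify a record with its loss function. For $\kappa\ge1$, let $\mathcal F_\kappa$ consist of the 1-strongly convex functions on $\mathbb R^d$ whose gradient is $\kappa$-Lipschitz and has norm at most 1 at the origin. This class is convex. After rescaling, it covers ridge-regularized linear and logistic regression on bounded data.

For a dataset $f\in\mathcal F_\kappa^n$, let $F_k=\sum_ip_{ki}f_i$ and let $\theta^*_k(f)$ be its minimizer. A *configuration* is a $K$-tuple of points in the unit ball. By strong convexity, $\theta^*(f)$ is a configuration.

**Remark.** Memberships are public. This is implicit whenever group sizes are public and neighbors differ by one replacement, as in Alabi & Wiggins (2023): a replacement that preserves every size preserves that record's memberships.

**Definition 2.1** (zCDP; Bun & Steinke, 2016). *A mechanism $\mathcal M$ is $\rho$-zCDP if $D_\gamma(\mathcal M(f)\|\mathcal M(f'))\le\rho\gamma$ for all $\gamma>1$ and all $f,f'$ that differ in one record, where $D_\gamma$ is the Rényi divergence.*

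We use three facts from that paper. Budgets add under adaptive composition. Adding $N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Neighboring outputs of a $\rho$-zCDP mechanism have KL divergence at most $\rho$.

**Definition 2.2** (Optimal error). *Let*
$$\mathcal R(\theta;f)=\sum_k\lambda_k\big(F_k(\theta_k)-\min F_k\big),\qquad \mathrm{OPT}_\kappa=\inf_{\mathcal M}\sup_{f\in\mathcal F_\kappa^n}\mathbb E\,\mathcal R(\mathcal M(f);f),$$
*where the infimum is over all $\rho$-zCDP mechanisms.*

**Conventions.** We assume $0<\rho\le d/12$ throughout. Put
$$\nu=\frac{d}{\rho n^2},\qquad \ell=1+\lceil\log_2K\rceil .$$
Here $\nu$ is the usual rate for one model trained on the whole population (Bassily et al., 2014). The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\kappa$ and $\log(nK)$.

## 3 Cluster-Based Privacy Budget Allocation

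### 3.1 The Cost of an Allocation

A *clustering* $\mathcal C$ is a nonempty collection of disjoint nonempty subsets of $[K]$. It need not cover $[K]$. For $C\in\mathcal C$, let $B_C$ be the matrix with rows $\sqrt{\lambda_k}\,p_k$, $k\in C$. For a matrix $E$ with $n$ columns, define
$$\|E\|_\square^2=\max\{\operatorname{tr}(E\Sigma E^\top):\Sigma\succeq0,\ \Sigma_{ii}\le1\text{ for all }i\}.$$
Thus $\|EX\|_F\le\|E\|_\square$ whenever the rows of $X$ have norm at most 1.

**Definition 3.1** (Allocation cost). *An allocation consists of matrices $(U_C,R_C)_{C\in\mathcal C}$ with $\sum_C\|R_Ce_i\|^2\le1$ for every person $i$. The cost of $\mathcal C$ is*
$$\Phi(\mathcal C)=\inf_{\text{allocations}}\ \sum_{C\in\mathcal C}\Big(\|B_C-U_CR_C\|_\square^2+\frac d\rho\|U_C\|_F^2\Big).$$
*We write $\Phi_0=\Phi(\{[K]\})$.*

The number $\|R_Ce_i\|^2$ is the share of person $i$'s budget spent on cluster $C$. The two terms measure squared bias and variance. In particular, $\Phi_0$ is the cost of releasing all group means with correlated noise.

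**Lemma 3.2.** *Let $\mathcal C$ have $N$ clusters.*

*(a) Suppose person $i$ holds a vector $x_{iC}\in\mathbb R^d$ of norm at most $a$ for each $C$. For $\rho'\le\rho$, a $\rho'$-zCDP mechanism estimates the vectors $\sum_ip_{ki}x_{iC}$, $k\in C\in\mathcal C$, with expected squared $\lambda$-norm error at most $4a^2(\rho/\rho')\Phi(\mathcal C)$.*

*(b) $\Phi(\mathcal C)\le\min\{1,N\Phi_0\}$.*

*(c) If every cluster has total priority at least $\omega/N$, then $\Phi(\mathcal C)\ge\frac\omega2\min\{1,N\nu\}$.*

*Proof.* (a) Fix an allocation of cost at most $2\Phi(\mathcal C)$. Let $X_C$ have rows $x_{iC}$. The statistic $(R_CX_C)_C$ has sensitivity at most $2a$, so add noise $Z_C$ with independent $N(0,2a^2/\rho')$ entries. Estimate $B_CX_C$ by $U_C(R_CX_C+Z_C)$. The expected squared error is at most $a^2\|B_C-U_CR_C\|_\square^2+(2a^2d/\rho')\|U_C\|_F^2$. Sum over $C$.

(b) The zero allocation costs at most $\sum_k\lambda_k=1$. Given an allocation $(U,R)$ for $\{[K]\}$, let $R_C=R/\sqrt N$ and let $U_C$ be the rows of $\sqrt N\,U$ indexed by $C$. This multiplies each of the two cost terms by at most $N$.

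(c) Fix an allocation and put $\beta_C=\frac1n\sum_i\|R_Ce_i\|^2$. Then $\sum_C\beta_C\le1$ and $\|R_C\mathbf 1\|\le n\sqrt{\beta_C}$, so
$$\sqrt{\omega/N}\le\|B_C\mathbf 1\|\le\|B_C-U_CR_C\|_\square+n\sqrt{\beta_C}\,\|U_C\|_F.$$
By Cauchy–Schwarz, cluster $C$ costs at least $(\omega/N)/(1+\beta_C/\nu)$. By Jensen's inequality, the total is at least $\omega/(1+1/(N\nu))$. ∎

### 3.2 The Optimal Error

**Definition 3.3.** *A clustering has **scale** $t\in(0,1]$ for a configuration $\theta$ if $\|\theta_k-\theta_j\|\ge t$ whenever $k,j$ lie in different clusters, and $\|\theta_k-\theta_j\|\le2\ell t$ whenever they lie in the same cluster. Define*
$$\Psi(\theta)=\sup\{t^2\Phi(\mathcal C):\mathcal C\text{ has scale }t\text{ for }\theta\},\qquad \Psi_\kappa=\sup_{f\in\mathcal F_\kappa^n}\Psi(\theta^*(f)).$$

The clustering $\{[K]\}$ always has scale 1. Lemma 3.2 therefore gives
$$1/(2n^2)\le\Phi_0\le\Psi(\theta)\le1. \tag{1}$$

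**Theorem 3.4.** *Let $\rho\le d/12$. For every family of groups, all priorities, all $\kappa\ge1$ and all $\xi\in(0,1]$,*
$$\mathrm{OPT}_\kappa\le\tilde O(\Psi_\kappa),\qquad \mathrm{OPT}_{\kappa+\xi}\ge\tilde\Omega(\xi^2\Psi_\kappa).$$
*Moreover, $\mathrm{OPT}_\kappa=\tilde\Theta(\Psi_\kappa)$ for all $\kappa\ge2$ outside a set of Lebesgue measure at most $1/\log_2n$.*

Section 4 proves the upper bound and Section 5 proves the rest. The increase by $\xi$ cannot be dropped at $\kappa=1$, as Section 6 shows.

## 4 Group-Aware Private Training

Each round has two stages. The first allocates that round's budget and releases the group gradients at the current models. The second uses them to update a synthetic dataset.

**Stage 1: Gradient Release.** We need the standard ball-growing decomposition (see Linial & Saks, 1993).

**Lemma 4.1.** *For every configuration and every $t\in(0,1]$, there are at most $\ell$ clusterings of scale $t$ whose clusters together partition $[K]$.*

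*Proof.* Pick a remaining index, and let $A_j$ be the set of remaining indices whose points are within $jt$ of its point. Take the least $j\ge0$ with $|A_{j+1}|\le2|A_j|$. Then $j\le\log_2K$. Make $A_j$ a cluster, set $A_{j+1}\setminus A_j$ aside, and continue until no index remains. This produces a clustering of scale $t$ that covers at least half of the indices. Repeat on those set aside. ∎

We call these clusterings *colors*.

---
**Algorithm 1** Releasing group gradients with budget $\rho/T$

**Input:** dataset $f$, public configuration $\theta$, integer $T\ge1$.

1. Set $H=\lceil\log_4n\rceil$, $M=1+H\ell^2$, $t_j=(4\ell)^{-j}$ and $\rho'=\rho/(TM)$.
2. Level 0 has the single cluster $[K]$ with center $c_0(k)=0$. For $j=1,\dots,H$, apply Lemma 4.1 at scale $t_j$. Choose one point of each cluster as its center, and let $c_j(k)$ be the center of $k$'s cluster.
3. Release $(\nabla F_k(0))_k$ by Lemma 3.2(a) with budget $\rho'$.
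4. For each $j\ge1$ and each pair of colors at levels $j$ and $j-1$, take the groups having both colors, clustered as at level $j$. Release their increments $\nabla F_k(c_j(k))-\nabla F_k(c_{j-1}(k))$ by Lemma 3.2(a) with budget $\rho'$.
5. **Return** $\tilde g$, where $\tilde g_k$ is the sum of the $H+1$ estimates for group $k$.
---

**Lemma 4.2.** *Algorithm 1 is $(\rho/T)$-zCDP on $\mathcal F_\kappa^n$. With $g=(\nabla F_k(\theta_k))_k$, it satisfies*
$$\mathbb E\|\tilde g-g\|_\lambda^2\le\Lambda\Psi(\theta),\qquad\Lambda=23^2\kappa^2\ell^4M^3T.$$

*Proof.* Each clustering in step 4 has scale $t_j$. Any of its clusters $C$ has diameter at most $2\ell t_j<t_{j-1}$ and a single color at level $j-1$. Hence $C$ lies inside one cluster of level $j-1$, and
$$x_{iC}=\nabla f_i(c_j(k))-\nabla f_i(c_{j-1}(k))$$
does not depend on the choice of $k\in C$. Its norm is at most $2\kappa\ell(t_j+t_{j-1})\le10\kappa\ell^2t_j$. So Lemma 3.2(a) applies, and privacy follows by composing at most $M$ releases.

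Since $t_j^2\Phi(\mathcal C)\le\Psi(\theta)$, each release, including that of step 3, has root mean square error at most $20\kappa\ell^2\sqrt{TM\Psi(\theta)}$. The released quantities telescope to $\nabla F_k(c_H(k))$. This is within $2\kappa\ell/n\le3\kappa\ell\sqrt{\Psi(\theta)}$ of $g_k$, by (1). The triangle inequality finishes the proof. ∎

**Stage 2: Synthetic-Data Update.** For a configuration $\theta$, let
$$\mathcal G(\theta)=\Big\{\Big(\sum_ip_{ki}\nabla f'_i(\theta_k)\Big)_k:f'\in\mathcal F_\kappa^n\Big\}.$$
This set is convex, and it is compact by the Arzelà–Ascoli theorem.

---
**Algorithm 2** $\rho$-zCDP training of all group models

1. Set $T=\lceil8\kappa^3\ln n\rceil$. Initialize the synthetic dataset by $s_i=\frac12\|\cdot\|^2$.
2. Repeat $T$ times:
   - Compute $\theta=\theta^*(s)$ and obtain $\tilde g$ from Algorithm 1.
   - Let $\hat g$ be the $\|\cdot\|_\lambda$-projection of $\tilde g$ onto $\mathcal G(\theta)$. Choose $f'\in\mathcal F_\kappa^n$ that realizes $\hat g$, using only $\theta$ and $\hat g$.
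   - Replace $s$ by $(1-1/\kappa)s+f'/\kappa$.
3. **Return** $\theta^*(s)$.
---

**Theorem 4.3.** *Algorithm 2 is $\rho$-zCDP and has expected risk $\tilde O(\Psi_\kappa)$ on every $f\in\mathcal F_\kappa^n$.*

*Proof.* The data are accessed only in $T$ calls to Algorithm 1, which proves privacy. Since $\mathcal F_\kappa$ is convex, $s$ stays in $\mathcal F_\kappa^n$. Every queried configuration therefore satisfies $\Psi(\theta)\le\Psi_\kappa$. The true gradient $g$ lies in $\mathcal G(\theta)$, so projection cannot increase the error. Thus $e=g-\hat g$ satisfies $\mathbb E\|e\|_\lambda^2\le\Lambda\Psi_\kappa$ in each round.

Fix a round and a group $k$, and let $\delta$ be the change in its model. The updated synthetic group loss has gradient $\hat g_k/\kappa$ at $\theta_k$ and gradient zero at $\theta_k+\delta$. Its strong convexity and smoothness give
$$\langle\hat g_k,\delta\rangle\le-\kappa\|\delta\|^2,\qquad\|\hat g_k\|\le\kappa^2\|\delta\|.$$
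By smoothness of the true loss,
$$\begin{aligned}F_k(\theta_k+\delta)-F_k(\theta_k)&\le\langle\hat g_k+e_k,\delta\rangle+\tfrac\kappa2\|\delta\|^2\\&\le-\tfrac\kappa4\|\delta\|^2+\tfrac1\kappa\|e_k\|^2\\&\le-\tfrac1{8\kappa^3}\|g_k\|^2+\tfrac2\kappa\|e_k\|^2.\end{aligned}$$
The last step uses $\|\hat g_k\|^2\ge\frac12\|g_k\|^2-\|e_k\|^2$. Strong convexity gives $F_k(\theta_k)-\min F_k\le\frac12\|g_k\|^2$. Hence the expected risk $r_j$ after $j$ rounds satisfies
$$r_{j+1}\le\Big(1-\frac1{4\kappa^3}\Big)r_j+\frac2\kappa\Lambda\Psi_\kappa,\qquad r_0\le\frac12.$$
So $r_T\le1/(2n^2)+8\kappa^2\Lambda\Psi_\kappa$, which is $\tilde O(\Psi_\kappa)$ by (1). ∎

For well-conditioned losses, the supremum over datasets can be removed.

**Theorem 4.4.** *There is a $\rho$-zCDP algorithm with expected risk $\tilde O(\Psi(\theta^*(f)))$ on every $f\in\mathcal F_2^n$.*

*Proof.* Start at $\theta=0$ and run $T=\lceil3\ln n\rceil$ rounds. In each round, choose a configuration $\theta'$ that minimizes
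$$\sqrt{\Lambda\Psi(\theta')}+\tfrac13\|\theta'-\theta\|_\lambda$$
to within $1/n$. Run Algorithm 1 at $\theta'$, and replace $\theta$ by $\theta'-\frac23\tilde g$. Privacy follows by composition.

The map $u\mapsto u-\frac23\nabla F_k(u)$ is a $\frac13$-contraction that fixes $\theta_k^*$. Conditionally on the past, the new root mean square distance to $\theta^*$ is therefore at most
$$\tfrac13\|\theta'-\theta^*\|_\lambda+\sqrt{\Lambda\Psi(\theta')}\le\tfrac23\|\theta-\theta^*\|_\lambda+\sqrt{\Lambda\Psi(\theta^*)}+\tfrac1n.$$
Here we used the triangle inequality and compared $\theta'$ with the candidate $\theta^*$. Iterating and using (1) gives $\mathbb E\|\theta-\theta^*\|_\lambda^2=O(\Lambda\Psi(\theta^*))$. Finally, $\mathcal R(\theta;f)\le\|\theta-\theta^*\|_\lambda^2$ by smoothness. ∎

## 5 Lower Bounds

We first turn the allocation problem into a Gaussian distribution whose group means no private mechanism can estimate well. We then plant this distribution in the gradients of an arbitrary dataset.

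### 5.1 A Hard Distribution for Every Clustering

**Lemma 5.1.** *For every clustering $\mathcal C$ there are jointly Gaussian centered vectors $x_{iC}\in\mathbb R^d$, with $\mathbb E\|x_{iC}\|^2\le1$, that have the following properties. Let $y_k=\sum_ip_{ki}x_{iC}$ for $k\in C\in\mathcal C$, let $y_k=0$ for unclustered $k$, and let $v=\mathbb E\|y\|_\lambda^2$. Then $v\ge\Phi(\mathcal C)/12$. Moreover, every estimator $\hat y$ that is $\rho$-zCDP in the records $x_i=(x_{iC})_C$ has $\mathbb E\|\hat y-y\|_\lambda^2\ge v/2$.*

*Proof.* Put $r=12\rho/d\le1$. Consider the compact convex sets of tuples of $n\times n$ matrices
$$\mathcal J=\Big\{(J_C):J_C\succeq0,\ \sum_C(J_C)_{ii}\le r\ \ \forall i\Big\},\qquad\mathcal S=\Big\{(\Sigma_C):\Sigma_C\succeq\tfrac12I,\ (\Sigma_C)_{ii}\le1\ \ \forall i\Big\}.$$
Define
$$\begin{aligned}W(J,\Sigma)&=\sum_C\operatorname{tr}\big(B_C(\Sigma_C^{-1}+J_C)^{-1}B_C^\top\big)\\&=\min_{(U_C)}\sum_C\Big(\big\|(B_C-U_CJ_C^{1/2})\Sigma_C^{1/2}\big\|_F^2+\|U_C\|_F^2\Big).\end{aligned}$$
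The equality is the formula for the Bayes risk in a Gaussian linear model. The first expression is convex in $J$ and the second is concave in $\Sigma$. Hence there is a saddle point $(J^*,\Sigma^*)$, with $J$ minimizing. Call its value $v$.

*The value.* Fix $J^*$ and exchange $\max_\Sigma$ with $\min_U$, using the minimax theorem. If $\Sigma'$ is feasible in the definition of $\|\cdot\|_\square$, then $(\Sigma'+I)/2$ is a feasible $\Sigma_C$. Therefore
$$v\ge\min_{(U_C)}\sum_C\Big(\tfrac12\|B_C-U_C(J_C^*)^{1/2}\|_\square^2+\|U_C\|_F^2\Big)\ge\frac{\Phi(\mathcal C)}{12}.$$
The last step holds because $\big(\sqrt r\,U_C,(J_C^*/r)^{1/2}\big)_C$ is an allocation.

*The distribution.* Put $\Gamma_C=((\Sigma_C^*)^{-1}+J_C^*)^{-1}\preceq\Sigma_C^*$. Let the matrices $X_C\in\mathbb R^{n\times d}$ be independent, with independent $N(0,\Gamma_C/d)$ columns, and let $x_{iC}$ be their rows. Then $\mathbb E\|x_{iC}\|^2\le1$ and $\mathbb E\|y\|_\lambda^2=v$. First-order optimality of $J^*$, followed by $J_C^*\preceq\Gamma_C^{-1}$, gives for every $J\in\mathcal J$
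$$\sum_C\operatorname{tr}(B_C\Gamma_CJ_C\Gamma_CB_C^\top)\le\sum_C\operatorname{tr}(B_C\Gamma_CJ_C^*\Gamma_CB_C^\top)\le v. \tag{2}$$

*Privacy.* Let $Z_C=\Gamma_C^{-1}X_C$, and let $z_i$ collect row $i$ of every $Z_C$. The cross-covariance of a column of $Z_C$ with the same column of $X_C$ is $I/d$. Hence $z_i$ is independent of the other records $x_{-i}$. Its entries are independent Gaussians with variances $(\Gamma_C^{-1})_{ii}/d\le(2+r)/d\le3/d$.

By this independence, the KL bound for neighbors, and convexity of KL divergence,
$$I(z_i;\hat y)\le I(x_i;\hat y\mid x_{-i})\le\rho.$$
The Donsker–Varadhan inequality, applied to linear functions, shows that any law $Q$ has squared mean norm at most $(6/d)\,\mathrm{KL}(Q\,\|\,\mathrm{Law}(z_i))$. Consequently
$$\mathbb E\big\|\mathbb E[z_i\mid\hat y]\big\|^2\le6\rho/d=r/2.$$
Write $\bar Z_C=\mathbb E[Z_C\mid\hat y]$. The last display says that the matrices $2\,\mathbb E[\bar Z_C\bar Z_C^\top]$ form an element of $\mathcal J$. By (2),
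$$\mathbb E\big\|\mathbb E[y\mid\hat y]\big\|_\lambda^2=\sum_C\mathbb E\|B_C\Gamma_C\bar Z_C\|_F^2\le v/2.$$
The conditional mean minimizes squared error, so $\mathbb E\|\hat y-y\|_\lambda^2\ge v-v/2$. ∎

### 5.2 A Lower Bound Around Every Dataset

Let $\mathcal N_\eta(f)$ be the set of datasets $(f_i+h_i)_i$ in which each $h_i$ is smooth, with $\|\nabla h_i\|\le\eta$ and $\|\nabla^2h_i\|_{\rm op}\le\eta$ everywhere.

**Theorem 5.2.** *Let $\rho\le d/12$, $f\in\mathcal F_\kappa^n$ and $0<\eta\le1/20$. Every mechanism $\mathcal M$ that is $\rho$-zCDP on $\mathcal N_\eta(f)$ satisfies*
$$\sup_{f'\in\mathcal N_\eta(f)}\mathbb E\,\mathcal R(\mathcal M(f');f')=\Omega\Big(\frac{\eta^2\,\Psi(\theta^*(f))}{\kappa^2\ell^6\log n}\Big).$$

*Proof.* Write $\theta=\theta^*(f)$. Choose $\mathcal C$ of scale $t$ with $t^2\Phi(\mathcal C)\ge\Psi(\theta)/2$, and draw $x$ from Lemma 5.1. By (1), $v\ge1/(48n^2)$.

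Clip each $x_{iC}$ to norm at most $b\ge1$. Call the result $\tilde x_{iC}$, and define $\tilde y$ from these vectors. Convexity and Gaussian concentration give
$$\mathbb E\|y-\tilde y\|_\lambda^2\le\max_{i,C}\mathbb E(\|x_{iC}\|-b)_+^2\le2e^{-(b-1)^2/2}\le v/100$$
for some $b=O(\sqrt{\log n})$.

Choose a point $c_C$ of each cluster, and take the cutoffs $\chi_C$ of Lemma A.1. Set
$$h_i(u)=a\sum_C\chi_C(u)\langle\tilde x_{iC},u-c_C\rangle,\qquad a=\frac{c\,\eta t}{b\ell^3}.$$
The cutoffs have disjoint supports, and $\|u-c_C\|\le3\ell t$ on the support of $\chi_C$. Thus $\|\nabla h_i\|=O(ab\ell^2)$ and $\|\nabla^2h_i\|_{\rm op}=O(ab\ell^3/t)$. For a small absolute constant $c$, the dataset $f'=(f_i+h_i)_i$ lies in $\mathcal N_\eta(f)$. Since $f'_i$ depends only on $x_i$, the output $\hat\theta=\mathcal M(f')$ is $\rho$-zCDP in $x$.

Let $F_k'$ be the perturbed group loss and $\theta_k'$ its minimizer. For a clustered group, $\nabla F_k'(\theta_k)=a\tilde y_k$, so $\|\theta_k'-\theta_k\|\le2a\|\tilde y_k\|$. The map $\nabla(F_k'-F_k)$ is $\eta$-Lipschitz. It equals $a\tilde y_k$ at $\theta_k$ and $-\nabla F_k(\theta_k')$ at $\theta_k'$. Hence
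$$\|\nabla F_k(\theta_k')+a\tilde y_k\|\le a\|\tilde y_k\|/10.$$
Define the private estimator $\hat y_k=-\nabla F_k(\hat\theta_k)/a$ for clustered groups, and $\hat y_k=0$ otherwise. Then
$$\|\hat y-y\|_\lambda\le\frac\kappa a\|\hat\theta-\theta'\|_\lambda+\frac1{10}\|\tilde y\|_\lambda+\|\tilde y-y\|_\lambda.$$
Taking root mean squares and applying Lemma 5.1,
$$\sqrt{v/2}\le\frac\kappa a\big(\mathbb E\|\hat\theta-\theta'\|_\lambda^2\big)^{1/2}+0.21\sqrt v.$$
Strong convexity gives $\mathcal R(\hat\theta;f')\ge\frac14\|\hat\theta-\theta'\|_\lambda^2$. The risk averaged over $x$ is therefore $\Omega(a^2v/\kappa^2)$, and $t^2v\ge\Psi(\theta)/24$ gives the claim. ∎

*Proof of Theorem 3.4.* The upper bound is Theorem 4.3. For the lower bound, take $\eta=\xi/(20\kappa)$. Replacing each loss $f'_i(u)$ by $f'_i(2u)/(4(1-\eta))$ maps $\mathcal N_\eta(f)$ into $\mathcal F_{\kappa+\xi}^n$ and changes risks by a constant factor. Apply Theorem 5.2 and take the supremum over $f$.

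For the last claim, $\log_2\Psi_\kappa$ is nondecreasing in $\kappa$, and by (1) its range has length at most $D=\log_2(2n^2)$. Hence
$$\int_2^\infty\log_2(\Psi_\kappa/\Psi_{\kappa-\xi})\,d\kappa\le\xi D.$$
Take $\xi=D^{-2}$. Outside a set of measure $1/D$ we have $\Psi_\kappa\le2\Psi_{\kappa-\xi}$, and there the two bounds match. ∎

## 6 Evaluation on Families of Groups

**Low-Dimensional Configurations.** The unit ball contains at most $(3/t)^d$ points that are pairwise $t$ apart. Lemma 3.2(b) then gives
$$\Phi_0\le\Psi_\kappa\le\sup_{0<t\le1}t^2\min\{1,(3/t)^d\Phi_0\}\le9\,\Phi_0^{\min\{1,2/d\}}.$$
So models with at most two parameters can be trained with risk $\tilde O(\Phi_0)$, for every family of groups.

**Setup for the Remaining Examples.** Priorities are uniform. The integers $V$ and $w$ are fixed, and the hidden factors may depend on them.

- *Thresholds.* People are spread evenly over the grid $[2q]^V$, where $q\ge2$ is a power of two. For $k\in\{q+1,\dots,2q\}^V$, group $k$ contains the people whose attributes are coordinatewise at most $k$. Assume $d\ge V$.
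- *Unions of blocks.* People form $2m$ equal blocks $(j,\pm1)$, $j\in[m]$. For $k\in\{\pm1\}^m$, group $k$ is the union of the blocks $(j,k_j)$. Assume $d\ge m\ge2$.
- *Conjunctions.* People have $m\ge2w$ attributes in $\{\pm1\}$, any $2w$ of which are exactly uniform over the population. The groups are all conjunctions that fix $w$ attributes. Assume $d\ge m$.

In each family, every group has size $\Omega(n)$, so an even split of the budget gives the rate $\min\{1,K\nu\}$.

**Corollary 6.1.** *Let $\rho\le d/12$ and $\nu\le1$. For every $\kappa\ge2$, these families have the following errors.*

| Family | Cost of means, $\Phi_0$ | $\mathrm{OPT}_\kappa$ |
|---|---|---|
| Thresholds, $V\le2$ | $\tilde O(\nu)$ | $\tilde\Theta(\nu)$ |
| Thresholds, $V\ge3$ | $\tilde O(\nu)$ | $\tilde\Theta(\min\{\nu^{2/V},K^{1-2/V}\nu\})$ |
| Unions of blocks | $O(\nu\log K)$ | $\tilde\Theta(\min\{1,K\nu\})$ |
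| Conjunctions | $O(\sqrt\nu)$ | $\tilde\Theta(\Phi_0+\min\{1,K\nu\}/m)$ |

*Proof.* By Theorem 3.4 with $\xi=1$, it suffices to bound $\Psi_\kappa$ from above and $\Psi_1$ from below. The lower bounds use losses $\frac12\|u-x_i\|^2$ with $\|x_i\|\le1$, whose optimal models are the group means. We write $a_i$ for person $i$'s attribute vector.

*Thresholds.* Every group is a disjoint union of $O(\log^Vq)$ dyadic boxes, and every person lies in $O(\log^Vq)$ such boxes. Taking their scaled indicators as the rows of $R$ gives $\Phi_0=\tilde O(\nu)$.

Gradients have norm at most $2\kappa$ on the unit ball. So for any dataset,
$$\|\theta_k^*-\theta_j^*\|\le\|\nabla F_k(\theta_j^*)-\nabla F_j(\theta_j^*)\|\le2\kappa\|p_k-p_j\|_1=O(\kappa\|k-j\|_\infty/q).$$
A clustering of scale $t$ with $N$ clusters must then have $t=O(\kappa N^{-1/V})$. Lemma 3.2(b) gives
$$\Psi_\kappa\le\tilde O\Big(\max_{1\le N\le K}N^{-2/V}\min\{1,N\nu\}\Big),$$
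which is the stated rate.

Conversely, take $x_i=a_i/(2q\sqrt V)$, so that $\theta_k^*=(k+\mathbf 1)/(4q\sqrt V)$. For a power of two $s\in[2,q]$, cut the index cube into $s^V$ equal subcubes and keep those whose position is even in every coordinate. They form $N=(s/2)^V$ equal clusters of total priority $2^{-V}$, at scale $1/(4s\sqrt V)$. Lemma 3.2(c), maximized over $s$, matches the upper bound.

*Unions of blocks.* Taking the block indicators as the rows of $R$ gives $\Phi_0\le4m\nu$, where $m=\log_2K$. Lemma 3.2(b) gives the upper bound. For the lower bound, let $x_i$ be $\pm$ the $j$th standard basis vector on block $(j,\pm1)$. Then $\theta_k^*=k/m$, and the singletons form a clustering of scale $2/m$. Apply Lemma 3.2(c).

*Conjunctions.* The columns of $B=B_{[K]}$ have norm $O(1/n)$. Let $U$ consist of its top $s=\lceil\nu^{-1/2}\rceil$ left singular vectors, or all of them if there are fewer. Then
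$$\|B-UU^\top B\|_\square^2\le n\|B\|_F^2/s=O(1/s).$$
Rescaling $(U,U^\top B)$ into an allocation gives variance $O(s\nu)$. Hence $\Phi_0=O(\sqrt\nu)$.

Next fix a dataset, let $u_0$ minimize $\sum_if_i$, and put $\gamma_A=\frac1n\sum_i\nabla f_i(u_0)\prod_{j\in A}a_{ij}$. For the group $k$ that fixes the attributes in $S$ to the signs $\sigma$,
$$\nabla F_k(u_0)=\sum_{\emptyset\ne A\subseteq S}\gamma_A\prod_{j\in A}\sigma_j.$$
Parities of degree at most $w$ are orthonormal on the population, so $\sum_{|A|\le w}\|\gamma_A\|^2\le4\kappa^2$. A nonempty $A$ lies in at most a $w/m$ fraction of the sets $S$. Averaging over $\sigma$ and $S$ and using strong convexity,
$$\sum_k\lambda_k\|\theta_k^*-u_0\|^2\le4\kappa^2w/m.$$

In a clustering of scale $t$, at most one cluster has a point at distance less than $t/2$ from $u_0$. Give that cluster half of the budget, at cost $O(\Phi_0)$. By Markov's inequality, the other clusters have total priority $\omega=O(\kappa^2/(mt^2))$. For them, use either the zero allocation or the group indicators divided by $\sqrt{2K}$ as the rows of $R_C$. This costs $O(\omega\min\{1,K\nu\})$, and multiplying by $t^2$ gives the upper bound.

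For the lower bound, take $x_i=a_i/\sqrt m$. The model of group $(S,\sigma)$ is $\sigma/\sqrt m$ on $S$ and zero elsewhere, so the singletons have scale $1/\sqrt m$. Apply Lemma 3.2(c) and (1). ∎

**Why the Condition Number Must Grow.** When $\kappa=1$, all optimal models are means, so $\mathrm{OPT}_1=O(\Phi_0)$. For unions of blocks with $K\nu\le1$, this is smaller than $\Psi_1$ by a factor $\Omega(K/\log^3K)$.

## 7 Additional Related Work

**Linear Queries.** Lemma 3.2(a) is a biased form of the matrix mechanism (Li et al., 2010). The projection step follows Nikolov et al. (2013). Błasiok et al. (2019) decompose a record universe across scales, whereas we decompose the configuration of models. The saddle point in Lemma 5.1 is modeled on proofs that linear estimators are nearly minimax (Juditsky & Nemirovski, 2018), and its privacy step is a score attack in the sense of Cai et al. (2023).

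**Many Private Models.** Ullman (2015) also updates a synthetic dataset using gradient queries, one minimization problem at a time. Kasiviswanathan et al. (2017) study private regression on the prefixes of a stream, and Jain et al. (2023) prove polynomial lower bounds for selection on prefixes. Bun et al. (2016) study learning many concepts from the same individuals. The low sensitivity of gradient differences has been used for single models, for example by Arora et al. (2023).

**One Model for All Groups.** Zhou & Bassily (2024) and Cairney-Leeming et al. (2026) privately minimize the worst group's risk. Like Alabi & Wiggins (2023), they release a single model, so their guarantees and ours concern different tasks.

## 8 Conclusion

For smooth, strongly convex losses and public memberships, tailoring the budget to clusters of models, scale by scale, is nearly optimal among all zCDP mechanisms in the sense of Theorem 3.4. Overlap alone does not determine the price. Threshold groups on two attributes cost almost nothing extra, while unions of $2\log_2K$ blocks require essentially the full split.

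Several limitations remain. The guarantee concerns a weighted sum of empirical risks with public weights, and we do not characterize the worst group's risk. The lower bound perturbs the losses, so a specific family such as exact least squares may be easier. We make no running-time claims and have not optimized the powers of $\kappa$ or of the logarithms. Private memberships, nonsmooth losses, and an extension of Theorem 4.4 to every condition number remain open.

## A Helper Lemma for Section 5

**Lemma A.1.** *Suppose $\mathcal C$ has scale $t$ for $\theta$. For each $C\in\mathcal C$ there is a smooth $\chi_C:\mathbb R^d\to[0,1]$ that equals 1 near every $\theta_k$ with $k\in C$, and vanishes at distance $t/3$ or more from all these points. It satisfies*
$$\|\nabla\chi_C\|=O(\ell/t),\qquad\|\nabla^2\chi_C\|_{\rm op}=O(\ell^2/t^2).$$

*Proof.* Put $q_k(u)=16\ell\|u-\theta_k\|^2/t^2$ and $S=\sum_{k\in C}e^{-q_k}$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is 0 on $(-\infty,1/4]$ and 1 on $[1/2,\infty)$, and let $\chi_C=\varphi(S)$. At the points of $C$ we have $S\ge1$. At distance at least $t/3$ from all of them, $S\le2^{\ell-1}e^{-16\ell/9}<1/4$.

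The derivatives of $\chi_C$ vanish unless $S\le1/2$. In that region, separating the terms with $q_k\le\ell$ from the others gives
$$\sum_kq_ke^{-q_k}\le\ell S+K\ell e^{-\ell}\le\ell.$$
Since $\|\nabla q_k\|^2=64\ell q_k/t^2$ and $\nabla^2q_k=(32\ell/t^2)I$,
$$\|\nabla S\|\le\frac{8\sqrt\ell}t\sum_k\sqrt{q_k}\,e^{-q_k}\le\frac{8\ell}t,\qquad\|\nabla^2S\|_{\rm op}\le\frac{64\ell^2+32\ell}{t^2}.$$
The chain rule completes the proof. ∎
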